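# The Rank of Block-Coordinate Minimization for SDPs with Block-Diagonal Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block-coordinate minimization (BCM) attacks a semidefinite program (SDP) with block-diagonal constraints by updating one Stiefel block of a rank-$r$ factor at a time. Each new block is a linear combination of the others, so the iterates can lose rank permanently. We ask how much rank survives. For generic costs with $d\times d$ blocks on any graph, the answer is exactly $\min(r,d\tau)$, where $\tau$ is the vertex cover number: no order of updates goes lower, and uniform sampling gets there almost surely. We deduce that, for almost every dense cost and every rank above the Barvinok–Pataki bound, the unmodified algorithm of Tian, Khosoussi and How converges almost surely to the optimal value of the SDP. For $d=1$ and uniform sampling, the same holds for generic costs on every connected graph once $r\ge\max(2,\tau)$. Genericity cannot be removed. On an explicit family of instances, randomly initialized BCM stalls at a constant relative gap with probability exponentially close to one, however large $r$ is.

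### Notations and Preliminaries

We write $X_{[i,j]}$ for the $d\times d$ blocks of a $dn\times dn$ matrix, and $Y_i$ for the $i$th group of $d$ columns of a matrix or row vector. The Frobenius and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$. Let $\mathrm{St}(d,r)=\{Y\in\mathbb R^{r\times d}:Y^\top Y=I_d\}$. Unless stated otherwise, $r>d$.

Throughout, $\mathcal G=([n],E)$ is a graph without isolated vertices, with vertex cover number $\tau$. Its largest independent set thus has $n-\tau$ vertices. Let $\mathcal Q(\mathcal G)$ be the space of real symmetric $Q$ with $Q_{[i,j]}=0$ unless $ij\in E$. "Almost every $Q$" refers to Lebesgue measure on this space. A *word* is a finite sequence of vertices. Positive constants $c,C$ may change from line to line.

## 1 Problem Formulation

Fix $Q\in\mathcal Q(\mathcal G)$. We consider the following SDP and its Burer–Monteiro factorization [4].

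**Problem 1 (SDP).** Minimize $\operatorname{tr}(QX)$ subject to $X\succeq0$ and $X_{[i,i]}=I_d$ for all $i\in[n]$. The optimal value is denoted by $F_{\rm sdp}$.

**Problem 2 (factorized SDP).** Minimize $F(Y)=\operatorname{tr}(QY^\top Y)$ over $Y\in\mathrm{St}(d,r)^n$.

For almost every dense cost, second-order critical points of Problem 2 solve Problem 1 once $r(r+1)>nd(d+1)$ [3]. Less is known about the points that BCM reaches. Erdogdu et al. [7] proved first-order rates for $d=1$, and Tian, Khosoussi and How [13] extended them to all $d$. The global approximation guarantee in [7] uses additional Lanczos steps. For $d=1$, Wang, Chang and Kolter [14] proved almost sure convergence to the optimum, but only after damping the update with a step size. Won, Zhou and Lange [15] showed that the undamped method can oscillate from a specially chosen initial point.

The usual saddle-avoidance theorems [5, 9, 11] require iteration maps whose Jacobians are invertible, at least almost everywhere. A BCM step erases a block, so its Jacobian is nowhere invertible. This report measures the resulting loss by the rank of the iterates, and then uses that rank to study global convergence. We know of no earlier treatment of this question.

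## 2 Algorithm

Define
$$G_i=\sum_jY_jQ_{[j,i]},\qquad P_i=(G_i^\top G_i)^{1/2}.$$
The minimizers $Y_i^+$ of $F$ over block $i$ are the polar factors of $-G_i$, so $G_i=-Y_i^+P_i$. Two selection rules are proposed in [13]:

- Uniform sampling: $p_i=1/n$.
- Importance sampling: $p_i=\|G_i\|_*/\sum_j\|G_j\|_*$. The algorithm stops if all $G_j$ vanish.

> **Algorithm 1** (BCM [13], randomly initialized)
> 1. Draw $Y^0$ uniformly from $\mathrm{St}(d,r)^n$.
> 2. For $k=0,1,\dots$, select block $i$ with probability $p_i$, and obtain $Y^{k+1}$ from $Y^k$ by replacing $Y_i$ with $Y_i^+$.

If a selected block has $G_i=0$, we allow either of two conventions. The block is kept, as in [7, 14], or it is set to a fixed matrix, as a deterministic SVD routine would do.

If $G_i$ has full column rank, then $Y_i^+=-G_iP_i^{-1}$ lies in the span of the neighboring blocks. Such steps never increase the rank. Updating all vertices of a maximum independent set in succession puts every block in the span of the remaining $\tau$ blocks, so that
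$$\operatorname{rank}Y^k\le d\tau.\tag{1}$$

## 3 Rank and Global Convergence Analysis

We first show that no word, however long, improves on (1). Let $d=1$, and suppose for a moment that the normalization of each new block can be chosen freely. Write $Y^{(i,g)}$ for $Y$ with column $i$ replaced by $gG_i$. For an ordering $\pi$ of $[n]$, let $(L_\pi)_{ji}=Q_{ji}$ if $j$ comes after $i$, and $0$ otherwise. Put
$$\rho(Y)=\min_\pi\operatorname{rank}(YL_\pi)\le\operatorname{rank}Y.$$

**Lemma 1.** *Let $Q\in\mathbb C^{n\times n}$ have zero diagonal, and let $Y\in\mathbb C^{r\times n}$. For each $i$, we have $\rho(Y^{(i,g)})\ge\rho(Y)$ for all but finitely many $g\in\mathbb C$.*

The true normalizations are nested square roots determined by $(Q,Y^0)$, and they could take the exceptional values identically. To exclude this, we follow all branches of these roots.

An *input* $(Q,Y^0)$ consists of a complex matrix $Q$ with zero diagonal blocks, not necessarily symmetric, and complex blocks with $(Y_i^0)^\top Y_i^0=I_d$. A *run* along a word $w=(i_1,\dots,i_T)$ is a sequence $Y^1,\dots,Y^T$ in which step $t$ sets block $i=i_t$ to $-G_iP^{-1}$, where $P$ is any square root of $G_i^\top G_i$.

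The input is *regular* for $w$ if, whichever roots were chosen earlier, each matrix $G_i^\top G_i$ encountered has $d$ distinct nonzero eigenvalues. Each step then has $2^d$ roots, all symmetric and locally holomorphic in the input. Regular inputs therefore form an open set, and the runs form a finite covering of it. Let $\mathcal B$ be the set of inputs with $Q$ in the complexification of $\mathcal Q(\mathcal G)$.

**Lemma 2.** *Let $d=1$ and let $\mathcal G$ have minimum degree at least two. Suppose that between any two occurrences of a vertex in $w$ there is an occurrence of one of its neighbors. Then the runs over the regular inputs in $\mathcal B$ form a nonempty connected complex manifold.*

These two lemmas lead to our main result.

**Theorem 1.** *For almost every $Q\in\mathcal Q(\mathcal G)$ and almost every $Y^0$, the following holds along every sequence of selected blocks. All $G_i^k$ have full column rank, $\operatorname{rank}Y^k$ is nonincreasing, and*
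$$\operatorname{rank}Y^k\ge\min(r,d\tau).$$
*With uniform sampling, equality holds almost surely for all large $k$.*

We next show that the surviving rank suffices to leave saddle points. Let $\nu(Q)$ be the largest nullity of a matrix $S=Q+\Lambda$ such that $\Lambda\succ0$ is block diagonal and $S\not\succeq0$. Such an $S$ is positive definite on the coordinates of any independent set and has a negative eigenvalue. Hence
$$\nu(Q)<d\tau.\tag{2}$$
Let $\mathcal N$ be the event that $\liminf_k\sigma_{\min}(G_i^k)>0$ for all $i$.

**Theorem 2.** *Let $\mathcal G$ be connected, with $d=1$ or $|E|>n$. For almost every $Q\in\mathcal Q(\mathcal G)$, every $r>\max(d,\nu(Q))$ and either sampling rule, $F(Y^k)\to F_{\rm sdp}$ almost surely on $\mathcal N$. Moreover, $\mathcal N$ has probability one if $\mathcal G$ is complete, or if $d=1$ and sampling is uniform.*

**Corollary 1.** *For almost every $Q\in\mathcal Q(\mathcal G)$, we have $F(Y^k)\to F_{\rm sdp}$ almost surely in each of the following cases:*

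*(a) $\mathcal G$ is complete, $n\ge4$ and $r(r+1)>nd(d+1)$, with either sampling rule;*

*(b) $\mathcal G$ is connected, $d=1$ and $r\ge\max(2,\tau)$, with uniform sampling.*

For special weights, BCM can undergo an exact cancellation on an open set of initial points. No choice of $r$ prevents it.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For all $d,m\ge1$ there is an explicit $Q$ with $n=6m$ and $F_{\rm sdp}=-8\sqrt{901}\,m$ such that, for every $r>d$ and either sampling rule,*
$$\Pr\big[F(Y^k)\ge F_{\rm sdp}+cm\text{ for all }k\big]\ge1-e^{-cm}.$$

**Remark 1.** All statements concern exact arithmetic, and Theorems 1 and 2 are asymptotic. The constant in Theorem 3 is very small. Its trap has blocks with $G_i=0$, so it lies outside Assumption 3.2 of [14]. On sparse graphs with generic costs, we do not know whether $\Pr[\mathcal N]=1$ when $d>1$ or under importance sampling.

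## Appendix A. Proofs

We repeatedly use that multiplying a block column of $Q$ by a nonzero scalar changes neither regularity nor the runs.

### Proof of Lemma 1

Fix $\pi$. Let $b^\top$ be row $i$ of $L_\pi$, and let $A=YL_\pi-Y_ib^\top$. Then $Y^{(i,g)}L_\pi=A+gG_ib^\top$. For all but at most one $g$,
$$\operatorname{rank}(A+gG_ib^\top)=\min\big(\operatorname{rank}[A\;\;G_i],\ \operatorname{rank}[A^\top\;\;b]\big).$$
Indeed, if $G_i\notin\operatorname{range}A$ and $b\notin\operatorname{range}A^\top$, every $g\neq0$ raises the rank by one. Otherwise the rank is unchanged for all but at most one $g$. This is the one-parameter case of the generic-rank formula in [1].

The second rank on the right is at least $\operatorname{rank}(A+Y_ib^\top)=\operatorname{rank}(YL_\pi)$. For the first, let $\pi'$ be $\pi$ with $i$ moved to the front. Column $i$ of $YL_{\pi'}$ is $G_i$, and its other columns are columns of $A$. So both ranks are at least $\rho(Y)$. There are finitely many $\pi$, which proves the lemma. ∎

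### Proof of Lemma 2

We compute monodromy on a degenerate instance, in the spirit of Odoni's work on iterated polynomials [12].

A regular input exists in $\mathcal B$: take all $Y_i^0$ equal, and take distinct powers of two as edge weights. Let $\mathcal B_t\subseteq\mathcal B$ consist of the inputs that are regular for the first $t$ letters, and let $\mathcal R_t$ be the space of runs of these letters over $\mathcal B_t$. We prove by induction that $\mathcal R_t$ is connected, starting from $\mathcal R_0=\mathcal B$.

By Lemma 3 in Appendix B, the part of $\mathcal R_{t-1}$ over $\mathcal B_t$ is the complement of a proper analytic subset, so it is connected. The space $\mathcal R_t$ is a double cover of it. It suffices to find a loop in $\mathcal B_t$ along which $Y^1,\dots,Y^{t-1}$ return to their values while the vector computed at step $t$ changes sign.

Let $i=i_t$. Choose a neighbor $j$ of $i$ that occurs between the previous occurrence of $i$ and step $t$. If $i$ has not occurred before, choose any neighbor. Then choose a neighbor $u\ne j$ of $i$, and a neighbor $v\ne i$ of $u$. Assign weights as follows:

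- If $v\ne j$, set $Q_{uv}=1$ and $Q_{ij}=Q_{iu}=\varepsilon$.
- If $v=j$, set $Q_{ij}=Q_{iu}=Q_{ju}=1$.

Give the remaining edges the distinct weights $\varepsilon^2,\varepsilon^3,\dots$, and divide each column by its largest entry. As $\varepsilon\downarrow0$, the matrix tends to a nonsymmetric matrix $Q^\infty$ with entries in $\{0,1\}$.

For $Q^\infty$, the first case gives $G_i=Y_j+Y_u$, $G_j=Y_i$, $G_u=Y_v$ and $G_v=Y_u$. In the second case, each of $G_i,G_j,G_u$ is the sum of the other two vectors of the triangle. In both cases, every other vertex copies a single neighbor up to sign.

Put $y(\omega)=(\cos\omega,\sin\omega,0,\dots,0)^\top$ for $\omega\in\mathbb C$. Then
$$-y(\omega)=y(\omega+\pi),\qquad y(\omega)+y(\omega')=2\cos\tfrac{\omega-\omega'}2\;y\big(\tfrac{\omega+\omega'}2\big).$$
Start from $Y_a^0=y(c_a\zeta)$ with $c_a\in\{0,1\}$ and $\operatorname{Im}\zeta=1$. In every run, each vector has the form $y(c_a\zeta+\text{a real constant})$, where the coefficients $c_a$ evolve by copying and averaging. An averaging step is regular whenever its two coefficients differ, since the cosine has only real zeros.

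We claim that the initial coefficients can be chosen so that all steps are regular and, for some $m\ge1$,

$(\ast)$ step $t$ produces an odd multiple of $2^{-m}$, while all earlier coefficients lie in $2^{1-m}\mathbb Z$.

*First case.* Start with $c_i=c_j=1$ and all other coefficients $0$. Then $c_u=c_v=0$ forever, and the updates at $i$ and $j$ are $c_i\leftarrow c_j/2$ and $c_j\leftarrow c_i$. Thus $c_j\ne c_u$ always, and every nonzero coefficient so far is a power of $1/2$ no smaller than the current $c_i$. By the choice of $j$, we have $c_j=c_i$ just before step $t$. This gives $(\ast)$.

*Second case.* Give coefficient $1$ to one triangle vertex that is not the first of the three to be updated, and $0$ to all other vertices. Call a triangle update *fresh* unless the preceding triangle update was at the same vertex. Updates that are not fresh reproduce the same coefficient. By induction, the $m$th fresh update produces an odd multiple of $2^{-m}$, while the other two triangle coefficients are distinct elements of $2^{1-m}\mathbb Z$. Step $t$ is fresh by the choice of $j$, which gives $(\ast)$.

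Now move $\zeta$ horizontally by $2^m\pi$. This is a compact loop of regular inputs, and by $(\ast)$ it has the required monodromy. For small $\varepsilon>0$ it remains regular with the same monodromy. Undoing the column scaling places it in $\mathcal B_t$. ∎

### Proof of Theorem 1

Fix a word $w$, and let $s=\min(r,d\tau)$. Call an input *good* if it is regular and every run ends with rank at least $s$. This is an open condition among all inputs.

It suffices to find one good input in $\mathcal B$. Lemma 3 then shows that almost every real input is good, and the trajectory of BCM is one of its runs. There are countably many words, so the lower bound follows. Equality follows from (1), because uniform sampling almost surely produces every word at some time.

*Step 1: $d=1$ and minimum degree at least two.* Suppose two consecutive occurrences of a vertex have no neighbor between them. Deleting the earlier one changes neither regularity nor the set of final states. We may therefore assume that Lemma 2 applies.

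The Gallai–Milgram theorem [8] says that the vertices of a digraph with independence number $\alpha$ can be partitioned into at most $\alpha$ directed paths. Orient $\mathcal G$ according to an ordering $\pi$. The paths contain at least $\tau$ arcs, with distinct heads and distinct tails. Give these edges weight one and all others weight zero. Then $Y^0L_\pi$ contains $\tau$ different columns of $Y^0$, so it has rank at least $s$ for suitable $Y^0$.

Thus, for each $\pi$, some $s\times s$ minor of $Y^0L_\pi$ is not identically zero on $\mathcal B$. Choose a regular input with $\rho(Y^0)\ge s$.

Apply the updates of $w$ with free gains $g_1,\dots,g_T$. By Lemma 1, some $s\times s$ minor $\mu$ of the final matrix is a nonzero polynomial in the gains. Each $g_t$ enters that matrix through a term of rank at most one, so $\mu$ is affine in each $g_t$.

A run offers two distinct gains $\pm(G_i^\top G_i)^{-1/2}$ at each step. At least one of them leaves $\mu$ a nonzero polynomial in the remaining gains. Choosing signs successively gives a run with $\mu(Y^T)\ne0$.

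By Lemma 2, the runs with $\mu(Y^T)=0$ form a nowhere dense set. Its image under the finite covering is also nowhere dense, so a good input exists.

*Step 2: $d=1$ and any graph.* Let $\mathcal H$ be an edge-minimal spanning subgraph with vertex cover number $\tau$. If a leaf of $\mathcal H$ is attached to $u$, then $u$ has no other edge. Indeed, after deleting such an edge, some minimum cover would still contain $u$. So each component of $\mathcal H$ is a vertex, an edge, or a graph of minimum degree at least two.

Take a good input from Step 1 for the union of the components of the third kind, with the corresponding subword. Add the single-edge components one at a time. Give each weight one, and give both endpoints a common unit vector outside the finitely many proper subspaces spanned by the final states so far. These endpoints only change sign, so each such component raises every final rank below $r$ by one. All final ranks are now at least $s$.

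Each isolated vertex $v$ of $\mathcal H$ has a neighbor $u$ in $\mathcal G$. This $u$ is not isolated in $\mathcal H$, since otherwise adding $uv$ would raise the cover number above $\tau$. Set $Q_{uv}=1$ and $Q_{vu}=\varepsilon$, and choose $Y_v^0$ arbitrarily. At $\varepsilon=0$, the vertex $v$ copies $\pm Y_u$ and affects no other vertex, so the input is good. It stays good for small $\varepsilon\ne0$. Multiplying each such column $v$ by $\varepsilon$ makes $Q$ symmetric.

Good scalar inputs also exist for $r=1$: take distinct powers of two as weights.

*Step 3: any $d$.* Write $r=r_1+\dots+r_d$ with positive parts differing by at most one, so that $\sum_a\min(r_a,\tau)=s$. Take good scalar inputs $(Q^{(a)},y^{(a)})$ at ranks $r_a$, and put
$$Q_{[i,j]}=\operatorname{diag}\big(\kappa_1Q^{(1)}_{ij},\dots,\kappa_dQ^{(d)}_{ij}\big),\qquad Y_i^0=y_i^{(1)}\oplus\dots\oplus y_i^{(d)}.$$
Along direct sums of scalar runs, $G_i^\top G_i=\operatorname{diag}(\kappa_a^2\gamma_a)$, where the $\gamma_a$ range over a finite set of nonzero numbers. For generic $\kappa$ these entries are distinct, so all square roots are diagonal. Every run is then a direct sum of scalar runs, and the input is good. ∎

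### Proof of Theorem 2

The link between saddle points and unstable Gauss–Seidel iterations comes from [14], and the use of the algorithm's own randomness to create an unstable component appears in [6]. Here Theorem 1 supplies the vector on which that randomness acts.

Take $Q$ as in Theorem 1 and Lemmas 4 and 5. Let $\Lambda(Y)$ be block diagonal with blocks $-\frac12(Y_i^\top G_i+G_i^\top Y_i)$. Then
$$\operatorname{grad}F(Y)=2Y(Q+\Lambda(Y)),\qquad F(Y)=-\operatorname{tr}\Lambda(Y).$$

*Step 1: the multipliers converge.* By [13, Lemma 1], updating block $i$ decreases $F$ by
$$D_i=2\big(\operatorname{tr}P_i+\langle G_i,Y_i\rangle\big)=\|(Y_i^+-Y_i)P_i^{1/2}\|^2.\tag{3}$$
Since $Y_iP_i$ is normal to the manifold,
$$\|\operatorname{grad}_iF\|^2\le4\|G_i+Y_iP_i\|^2\le CD_i.\tag{4}$$
Both rules satisfy $p_i\ge c\|G_i\|_*\ge c'D_i$. As $F$ is bounded, $\sum_k\sum_iD_i(Y^k)^2$ has finite expectation. So all $D_i(Y^k)$ and the gradient tend to zero almost surely.

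The limit of $F(Y^k)$ is therefore one of the finitely many critical values of the semialgebraic function $F$. Fix a value $\bar F$ such that $\Omega=\{F(Y^k)\downarrow\bar F\}$ has positive probability. Let $Z$ be the set of critical points with this cost. By Lemma 4(a), $\Lambda$ takes a single value $\bar\Lambda$ on $Z$. Put $S=Q+\bar\Lambda$.

On $\Omega$ the iterates approach $Z$, so $Y^kS\to0$ and $P_i^k\to|\bar\Lambda_i|$. Passing to the limit in (3) gives $\operatorname{tr}|\bar\Lambda_i|=\operatorname{tr}\bar\Lambda_i$. Hence $P_i^k\to\bar\Lambda_i\succeq0$, and $\mathcal N$ holds on $\Omega$ exactly when $\bar\Lambda\succ0$.

If $S\succeq0$, every feasible $X$ satisfies $\operatorname{tr}(QX)\ge-\operatorname{tr}\bar\Lambda=\bar F$, so $\bar F=F_{\rm sdp}$. In Steps 2–4 we assume $\bar\Lambda\succ0$ and $S\not\succeq0$, and derive a contradiction.

We use the Łojasiewicz inequalities [2, 10]. They give $\theta>0$ such that, whenever $F(Y)-\bar F$ is nonnegative and small,
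$$F(Y)-\bar F\le C\|\operatorname{grad}F(Y)\|,\qquad\operatorname{dist}(Y,Z)\le C\|\operatorname{grad}F(Y)\|^\theta.\tag{5}$$

*Step 2: a rate for the multipliers.* Near $Z$ we have $P_i\succeq cI$ and $p_i\ge c$. Let $\ell_k=\lceil\log^2k\rceil$. By Borel–Cantelli, almost surely on $\Omega$, every block is selected in $[k,k+\ell_k)$ for all large $k$.

A block's gradient vanishes just after its update, and the gradient is Lipschitz. With $e_k=F(Y^k)-\bar F$, Cauchy–Schwarz and (3) give
$$\|\operatorname{grad}F(Y^k)\|^2\le C\ell_k(e_k-e_{k+\ell_k}).$$
By (5), $1/e_k$ increases by at least $c/\ell_k$ over each window, unless $e_k$ reaches zero. Thus $e_k=O(\ell_k^2/k)$ and $\|\operatorname{grad}F(Y^k)\|^2=O(\ell_k^3/k)$. Since $P_i$ is Lipschitz near $Z$, (5) yields, for some $\gamma>0$,
$$\epsilon_k:=\sup_{t\ge k}\max_i\|P_i^t-\bar\Lambda_i\|=O(k^{-\gamma}).\tag{6}$$

*Step 3: late row spaces avoid the negative cone.* Put $q(x)=xSx^\top$ for row vectors $x$. Fix $z\in\mathbb R^r$ and let $x^t=z^\top Y^t$, so that $q(x^t)\to0$. An update of block $i$ gives
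$$x_i^{t+1}=-(x^tQ)_i(P_i^t)^{-1},\qquad(x^{t+1}S)_i=x_i^{t+1}(\bar\Lambda_i-P_i^t).\tag{7}$$
With $\delta_t=x_i^{t+1}-x_i^t$, it follows that
$$q(x^{t+1})-q(x^t)=-\delta_t\bar\Lambda_i\delta_t^\top+2(x^{t+1}S)_i\delta_t^\top\le-c\|\delta_t\|^2+C\epsilon_t^2\|x^{t+1}\|^2.\tag{8}$$

Suppose that at a large time $k$, with $\ell=\ell_k$,
$$q(x^k)=-h^2,\qquad h>0,\qquad\|x^k\|\le\ell^2h.\tag{9}$$
Let $D=\sum_{t=k}^{k+\ell-1}\|\delta_t\|^2$. Throughout the window, $\|x^t-x^k\|\le\sqrt{\ell D}$. Every block is updated there, so (7) gives
$$h^2\le C\|x^kS\|^2\le C\ell D+C\epsilon_k^2\ell^4h^2.$$
By (6), $h^2\le C\ell D$. Summing (8), the error terms total at most $C\epsilon_k^2\ell^6D$. Therefore $q(x^{k+\ell})=-h'^2$ with $h'\ge\sqrt{h^2+cD}$. Using $h^2\le C\ell D$ again, we get $h'-h\ge c\sqrt{D/\ell}$, and so
$$\|x^{k+\ell}\|\le\ell^2h+C\ell(h'-h)\le\ell^2h'.$$
Thus (9) propagates from window to window with increasing $h$, contradicting $q(x^t)\to0$.

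The threshold on $k$ did not depend on $z$. Hence, for each $\eta>0$ and all large $k$, the row space of $Y^k$ misses the cone
$$K_\eta=\{x:q(x)<-\eta\|x\|^2\}.$$

*Step 4: the surviving rank forces them into it.* By Lemma 5 and compactness, there are $L$ and $\eta>0$ such that every unit vector orthogonal to $\ker S$ is sent into $K_\eta$ by at most $L$ of the maps $T_i$ of that lemma. By continuity and (7), the same holds for the actual updates whenever they start close enough to $Z$.

Theorem 1 and (2) give
$$\operatorname{rank}Y^k\ge\min(r,d\tau)>\nu(Q)\ge\dim\ker S.$$
So the row space of $Y^k$ always contains a unit vector orthogonal to $\ker S$. At every late time, the row space therefore meets $K_\eta$ within $L$ steps with conditional probability at least $c^L$. By the conditional Borel–Cantelli lemma, this happens infinitely often, almost surely on $\Omega$. This contradicts Step 3 and proves the first assertion.

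*Step 5: degenerate limits.* For complete graphs, $\bar\Lambda\succ0$ by Lemma 4(d). Now let $d=1$, let sampling be uniform, and suppose $\bar\Lambda_i=0$. Choose an integer $M>1/\theta_0$, where $\theta_0=\theta/2$, and let $L=n+2M$.

We claim that, from any iterate $Y$ with $e=F(Y)-\bar F\ge0$ small enough, some word of length at most $L+1$ leads below $\bar F$. Such a word has probability at least $n^{-L-1}$, so the claim contradicts $\Pr[\Omega]>0$.

Suppose there is no such word. At every state reachable in at most $L$ steps, all $D_v\le e$. By (4) and (5), these states are within $Ce^{\theta_0}$ of $Z$. Theorem 1 and Lemma 4(b) then give
$$0<\|G_i\|\le Ce^{\theta_0},\qquad|\langle Y_u,Y_v\rangle|\ge c\quad(uv\in E).$$
In particular $e>0$. Put $m_v=\|Y_v^+-Y_v\|$. By (3)–(5), some vertex has $m_v\ge ce$ at $Y$.

Consider an edge $uv$, and let $\Pi$ be the projector onto $Y_v^\perp$. The displacement $\Delta=Y_u^+-Y_u$ is orthogonal to $\Sigma=Y_u^++Y_u$, so
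$$\langle\Delta,Y_v\rangle\langle\Sigma,Y_v\rangle=-\langle\Pi\Delta,\Sigma\rangle.$$
Both $\langle Y_u,Y_v\rangle$ and $\langle Y_u^+,Y_v\rangle$ are close to the same nonzero number. Hence $m_u\le C\|\Pi\Delta\|$.

Updating $u$ changes $\Pi G_v$ by $Q_{uv}\Pi\Delta$, and always $\|\Pi G_v\|\le\|G_v\|m_v$. Therefore, either just before or just after that update,
$$\|G_v\|\,m_v\ge c\,m_u,$$
where $m_u$ is measured before the update.

So, using at most one step, we can pass a displacement across an edge while losing only a constant factor. When $v=i$, we gain a factor $ce^{-\theta_0}$. Pass the displacement along a path to $i$, and then $M$ times to a neighbor of $i$ and back. We reach a state with $m_i\ge ce^{1-M\theta_0}$. This exceeds $2$ for small $e$, which is impossible. ∎

### Proof of Corollary 1

Apply Theorem 2, using Lemma 4(d) for (a) and inequality (2) for (b). ∎

### Proof of Theorem 3

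First let $d=m=1$. Name the six vectors $a,b,x_1,x_2,z_1,z_2$, and define $Q$ by
$$F=-60\langle x_1+x_2,a+b\rangle-2\langle z_1-z_2,a-b\rangle.$$
This is a weighted version of the CHSH four-cycle, with two vertices doubled. Minimizing over the $x_j$ and $z_j$ gives $-120\|a+b\|-4\|a-b\|$. Since $\|a+b\|^2+\|a-b\|^2=4$, we obtain $F_{\rm sdp}=-8\sqrt{901}<-240$. We give a word that traps BCM at $-240$. The mechanism is that a planar rotation plus a planar reflection has rank one.

The initial angle between $a$ and $b$ has density proportional to $\sin^{r-2}$, which is symmetric about $\pi/2$ and nonincreasing on $[\pi/2,\pi]$. So it lies in $[\pi/2,2\pi/3]$ with probability at least $1/6$. On this event, identify their plane with $\mathbb C$ so that $a=e^{\mathrm i\phi}$ and $b=e^{-\mathrm i\phi}$, with $\phi\in[\pi/4,\pi/3]$.

*Update $x_1,x_2,z_1,z_2$.* This gives $x_1=x_2=1$ and $z_1=-z_2=\mathrm i$.

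*Update $a,x_2,a,b,x_2,b$.* When $x_2=e^{\mathrm i\xi}$ with $|\xi|\le1$, an update of $a$ or $b$ normalizes $60\cos(\xi/2)e^{\mathrm i\xi/2}\pm2\mathrm i$. The new argument differs from $\xi/2$ by at most $\arcsin\frac1{30\cos(1/2)}<0.04$. An update of $x_2$ averages the arguments of $a$ and $b$. The six new arguments are therefore
$$\epsilon_1,\qquad\xi_1=\tfrac{\epsilon_1-\phi}2,\qquad\alpha=\tfrac{\xi_1}2+\epsilon_2,\qquad\tfrac{\xi_1}2+\epsilon_3,\qquad\xi_2=\tfrac{\xi_1+\epsilon_2+\epsilon_3}2,\qquad\beta=\tfrac{\xi_2}2+\epsilon_4,$$
with all $|\epsilon_j|<0.04$. They all lie in $(-1,1)$, and
$$\beta-\alpha=\tfrac\phi8-\tfrac{\epsilon_1}8-\tfrac{3\epsilon_2}4+\tfrac{\epsilon_3}4+\epsilon_4\ge\tfrac{\pi/4-0.68}8>0.013.$$
The pair $(a,b)$ has thus reversed its orientation.

*Update $x_2,z_2$.* With $\psi=(\alpha+\beta)/2$, we get $x_2=e^{\mathrm i\psi}$ and $z_2=\mathrm ie^{\mathrm i\psi}$. Writing $v=e^{\mathrm i\psi/2}$,
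$$x_1+x_2=2\cos(\psi/2)\,v,\qquad z_1-z_2=2\sin(\psi/2)\,v.$$

*Update $a,b,x_1,x_2$.* Since $30\cos(\psi/2)>|\sin(\psi/2)|$, all four vectors become $v$.

Now $F=-240$, these four blocks are fixed by their updates, and $G_{z_1}=G_{z_2}=0$. Importance sampling never selects $z_1$ or $z_2$ again. Uniform sampling leaves them unchanged under the first convention of Section 2. Under the second, append $z_1,z_2$ to the word. They become equal, and the state is again fixed.

In the first sixteen steps the selected block has $\|G_i\|\ge0.01$, while always $\sum_j\|G_j\|\le248$. So both rules reach the trap with probability at least an absolute constant $c_0>0$.

For general $d$, use $Q\otimes e_1e_1^\top$. The first columns of the blocks then follow the scalar algorithm, and the optimal value is unchanged.

For general $m$, take $m$ disjoint copies. Conditioned on the copy that contains the selected block, the selection law is that of a single copy. The process can therefore be coupled with $m$ independent single-copy trajectories, each copy following an initial segment of its own. By the Chernoff bound, at least $c_0m/2$ of these trajectories are trapped with probability at least $1-e^{-c_0m/8}$. By monotonicity, each of those copies has cost at least $-240$ at all times. ∎

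## Appendix B. Miscellaneous Lemmas

**Lemma 3.** *Suppose $\mathcal B$ contains an input that is regular for $w$. Let $\mathcal B_t$ be the set of inputs in $\mathcal B$ that are regular for the first $t$ letters. Then $\mathcal B_t$ is connected, and for $t\ge1$ it is the complement in $\mathcal B_{t-1}$ of the zeros of a nonzero holomorphic function. If all runs of one regular input end with rank at least $s$, then almost every real input is regular and has this property.*

*Proof.* For $r>d$, the complex Stiefel manifold is a homogeneous space of $\mathrm{SO}(r,\mathbb C)$. So $\mathcal B_0=\mathcal B$ is a connected complex manifold.

Over $\mathcal B_{t-1}$, multiply the determinant and discriminant of $G_{i_t}^\top G_{i_t}$ over all partial runs. The product is single-valued, holomorphic and not identically zero, and $\mathcal B_t$ is the set where it does not vanish. Removing a proper analytic subset preserves connectedness.

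For the last claim, choose a linear combination of $s\times s$ minors that is nonzero on all final states of the given input. Its product over all runs is a nonzero holomorphic function on $\mathcal B_T$. The real inputs form a totally real analytic submanifold of maximal dimension, so each of these zero sets meets them in a null set. ∎

**Lemma 4.** *For almost every $Q\in\mathcal Q(\mathcal G)$, all edge blocks are invertible and the following hold.*

*(a) Critical points with equal cost have equal $Y_i^\top Y_j$ for all $ij\in E$, and hence equal $\Lambda(Y)$.*

*(b) If $d=1$, then $\langle Y_i,Y_j\rangle\ne0$ at every critical point, for all $ij\in E$.*

*(c) Let $\mathcal G$ be connected, with $d=1$ or $|E|>n$. Suppose $\Lambda_j\succ0$, and that subspaces $W_i\subseteq\mathbb R^d$ of row vectors satisfy $W_iQ_{[i,j]}\subseteq W_j\Lambda_j$ for all ordered adjacent pairs. Then the $W_i$ are all zero or all equal to $\mathbb R^d$.*

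*(d) If $\mathcal G$ is complete, then $\nu(Q)(\nu(Q)+1)\le nd(d+1)$, and $\Lambda(Y)$ is nonsingular at every critical point.*

*Proof.* The exceptional sets are semialgebraic. If one has positive measure, it contains an open box on which witnesses can be chosen smoothly in $Q$ [2]. For a smooth family of critical points, let $f(Q)$ be the cost. Criticality gives $df(Q)[\dot Q]=\operatorname{tr}(\dot QY^\top Y)$.

(a) Two families with equal cost have equal $df$, and hence equal edge blocks.

(b) Suppose $\langle Y_i,Y_j\rangle=0$ on a box. Then $f$ is independent of $Q_{ij}$. So are its partial derivatives, and therefore so is $\Lambda(Y)$. Differentiate $Y(Q+\Lambda)=0$ with respect to $Q_{ij}$, and multiply on the right by $Y^\top$. This gives $Y_iY_j^\top+Y_jY_i^\top=0$, which is impossible for unit vectors.

(c) By invertibility and connectedness, the $W_i$ have a common dimension $a$. Suppose $0<a<d$. The subspace $W_i'=(W_i\Lambda_i)^\perp$ is a complement of $W_i$. In bases adapted to these splittings, every edge block is block diagonal as a bilinear form. This imposes $2a(d-a)|E|$ independent linear conditions, while the splittings have only $2a(d-a)n$ parameters. Such $Q$ form a null set.

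(d) Put $N=dn$ and $M=nd(d+1)/2$. Symmetric matrices of nullity $\nu$ have codimension $\nu(\nu+1)/2$. If this exceeds $M$, their off-diagonal blocks form a null set. This is the count used in [3].

For the second claim, consider pairs $(X,S)$ with $X$ feasible of rank $p$, $S$ symmetric and $SX=0$. They form a set of dimension at most
$$\Big(Np-M-\tfrac{p(p-1)}2\Big)+\tfrac{(N-p)(N-p+1)}2=\dim\mathcal Q(\mathcal G).$$
Every critical point gives such a pair, namely $X=Y^\top Y$ and $S=Q+\Lambda(Y)$.

For fixed $X$, the condition $\det S_{[i,i]}=0$ lowers the dimension unless it holds for every admissible $S$. In the latter case, apply it to the orthogonal projector onto $\ker X$. We find a nonzero vector in $\operatorname{range}X$ supported on block $i$. Every admissible $S$ annihilates this vector, so the edge blocks at $i$ are singular. Both possibilities give null sets of $Q$. ∎

**Lemma 5.** *Let $\mathcal G$ and $Q$ be as in Lemma 4(c). Let $\Lambda\succ0$ be block diagonal with $S=Q+\Lambda\not\succeq0$, and put $q(x)=xSx^\top$. Let $T_i$ be the linear map that replaces $x_i$ by $-(xQ)_i\Lambda_i^{-1}$. If $xS\ne0$, then $q(xT)<0$ for some finite product $T$ of these maps.*

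*Proof.* The vector $xT_i-x$ is supported on block $i$, where it equals $-(xS)_i\Lambda_i^{-1}$. Moreover,
$$q(x)-q(xT_i)=(xS)_i\Lambda_i^{-1}(xS)_i^\top.\tag{10}$$
Let $\mathcal W$ be the set of $x$ for which $\|xTS\|$ is bounded over all finite products $T$. It is a subspace invariant under every $T_i$. If $q(xT)\ge0$ for all $T$, then $x\in\mathcal W$ by (10).

If $q(x)<0$, then (10) and $|q(x)|\le C\|xS\|^2$ show that some $T_i$ multiplies $|q|$ by at least $1+c$. Iterating gives $x\notin\mathcal W$. So $\mathcal W$ is a proper subspace.

Let $W_i$ consist of the $i$th blocks of those vectors in $\mathcal W$ that are supported on block $i$. Applying $T_j-I$ to such a vector gives $W_iQ_{[i,j]}\subseteq W_j\Lambda_j$. Since $\mathcal W$ is proper, Lemma 4(c) shows that all $W_i$ are zero. For $x\in\mathcal W$ we then have $xT_i=x$ for every $i$, that is, $xS=0$. ∎
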